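# Lower Envelopes of Rational Functions of Growing Degree and Changes of the Optimal Partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the lower envelope of $n$ rational functions of degree at most $s$, each defined on an interval, has at most $(2s)^{\gamma}n^{1+\varepsilon}$ breakpoints, where $\gamma$ depends only on $\varepsilon>0$. The worst case is therefore $n^{1+o(1)}$ exactly when $s=n^{o(1)}$. Davenport–Schinzel theory cannot give this bound, since functions that merely cross $n^{\delta}$ times per pair can have quadratically many breakpoints. We apply the theorem to linear programs whose data are rational in time. With one objective and nonempty bounded optimal sets, the number of changes of the optimal partition is nearly linear in the number of supports of optimal vertices, up to a polynomial in $s$ and the number of constraints. With a fixed number $m$ of independent constraints, a fixed number $q$ of objectives and $n$ variables, the multiple objective optimal partition changes at most $(2s)^{\gamma}n^{m+q-1+\varepsilon}$ times, where $\gamma$ now also depends on $m$ and $q$. The exponent $m+q-1$ is sharp when $m+q\le 3$.

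**Keywords:** Multiple objective linear program, optimal partition, lower envelope, Davenport–Schinzel sequence, reswitching

## 1 An Introduction to Dynamic Linear Programs and Lower Envelopes

A dynamic multiple objective linear program has the form

$$\text{MOLP}(t):\qquad \min_x\{C(t)x : A(t)x=b(t),\ x\ge 0\},$$

where $A(t)$ is $m\times n$ and $C(t)$ is $q\times n$. For a weight $w>0$, let $LP(w,t)$ minimize $w^TC(t)x$ over the same region. When it is solvable, its *optimal partition* is described by the set $B$ of variables that are positive in some optimal solution. Let $\mathcal L(t)$ collect the sets $B$ obtained from all $w>0$. Their union describes the *multiple objective optimal partition*.

Jeroslow [11] studied such programs with one objective for large $t$, and Hasfura-Buenaga, Holder, and Stuart [10] showed that the optimal partition is eventually constant. Cayton and Holzer [5] extended this to several objectives, assuming that the relevant determinants eventually stop vanishing or become constant; see also [4]. They also observed that the stabilization time of $LP(w,t)$ can be unbounded as a function of $w$. We measure the transient in a way that does admit a uniform bound: we count how often the partition changes.

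The difficulty already appears with one objective $c(t)$ and the single constraint $\sum_i x_i=1$. Then $B$ lists the functions that attain the *lower envelope* $\min_i c_i(t)$, and the relevant determinants are the $c_i$ and their differences.

The standard tool for counting the pieces of an envelope is due to Davenport and Schinzel [6]; see [1, 13]. Let $\lambda_s(n)$ be the greatest length of a sequence on $n$ symbols with no equal neighbors and no alternating subsequence $a,b,a,b,\ldots$ of length $s+2$. This is the greatest number of pieces in the envelope of $n$ continuous functions, any two of which meet at most $s$ times. For fixed $s$ it is nearly linear in $n$ [15], and its growth is known precisely [12].

The situation is different when $s$ grows. Wellman and Pettie [16] showed that, for each fixed $\delta>0$,

$$\lambda_s(n)=\Theta(sn^2)\qquad\text{when } s\ge n^{\delta}, \tag{1}$$

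and Geneson [8] sharpened the estimate for large orders. In this range, counting zeros of determinants gives nothing beyond the trivial bound. Large degrees do arise in linear programming: even for affine data, the value of a basic solution has degree growing with $m$.

We show that rational functions obey a much stronger bound. Their envelope has at most $(2s)^{\gamma(\varepsilon)}n^{1+\varepsilon}$ breakpoints (Theorem 2.6). We know of no earlier bound that is nearly linear in $n$ and polynomial in $s$, even for polynomials.

The proof starts from one algebraic differential equation satisfied by all $n$ functions. This use of the polynomial method is due to Ellenberg, Solymosi, and Zahl [7], who counted exact tangencies. Zahl [17] treated approximate tangencies of higher order at a prescribed scale, and Sharir and Zahl [14] cut curves of bounded degree into about $n^{3/2}$ arcs that pairwise meet at most once. Our main step is a differential inequality for all pairwise differences whose coefficients are controlled by a few points attached to each individual function. It holds at every scale, so the sizes of the coefficients of the data play no role.

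Section 2 proves the envelope theorem and the bounds for optimal partitions. Section 3 applies them to the choice of production processes, and Section 4 examines their sharpness.

## 2 The Main Result

The *degree* of a real rational function is the larger of the degrees of its numerator and denominator in lowest terms. Degree bounds are always at least 1. An *arc* is a rational function together with an open interval containing none of its poles.

For a finite family of arcs, a time $t$ is a *tie* if the least value among the arcs defined at $t$ is attained by two different rational functions. A time is *critical* if it is a tie or an endpoint of an arc. By continuity, the set of arcs attaining the minimum is constant between consecutive critical times.

Fix an integer $\ell\ge2$, and put

$$\Delta=\lceil \ell(2n)^{1/\ell}\rceil,\qquad\text{so that}\qquad \binom{\Delta+\ell}{\ell}\ge 2n.$$

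Through the proof of Theorem 2.6, implied constants depend only on $\ell$. We begin with a growth estimate.

**Lemma 2.1.** *Let $p$ be a nonzero polynomial of degree at most $D$ with real vector coefficients. There is a set $Z$ of at most $D$ real numbers with the following property. If $t$ is real and $\operatorname{dist}(t,Z)\ge R>0$, then $p(t)\ne0$, and $\|p(z)\|_2\le2\|p(t)\|_2$ for all complex $z$ with $|z-t|\le R/(2D)$.*

*Proof.* On the real line, factor $\|p\|_2^2=|\varphi|^2$, where $\varphi$ is a complex polynomial of the same degree as $p$ with no zeros in the open upper half-plane. Let $Z$ consist of the real parts of its zeros. The vector $p/\varphi$ has norm one on the real line and is bounded at infinity. By the maximum principle, for $\operatorname{Im}z\ge0$ and $|z-t|\le R/(2D)$,

$$\|p(z)\|_2\le|\varphi(z)|\le\left(1+\tfrac1{2D}\right)^D|\varphi(t)|\le2\|p(t)\|_2 .$$

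Conjugation handles the lower half-plane. $\square$

The next lemma is the central step. Note that the set $Z_f$ does not depend on the function with which $f$ is compared.

**Lemma 2.2.** *Let $\mathcal F$ be a set of at most $n$ rational functions of degree at most $S$. Each $f\in\mathcal F$ can be assigned a set $Z_f$ of $O(S\Delta^3)$ real numbers, containing the real parts of its poles, so that the following holds. Let $f,g\in\mathcal F$, $u=g-f$, and $\operatorname{dist}(t,Z_f\cup Z_g)\ge R>0$. Suppose that $\eta,\omega>0$ and that*

$$a_j=\frac{u^{(j)}(t)}{\eta\,\omega^j}\quad\text{satisfies}\quad |a_j|\le1\qquad(0\le j\le2\ell-1).$$

*Then*

$$\left|\det(a_{1+i+j})_{0\le i,j<\ell}\right|=O\!\left(\frac{S\Delta^{3/2}}{\omega R}\right).$$

*Proof.* **The sets $Z_f$.** Write $Jf=(f,f',\ldots,f^{(\ell-1)})$ and $D=2\ell S\Delta$. Consider real polynomials $P(z,y_0,\ldots,y_{\ell-1})$ of degree at most $D/2$ in $z$ and total degree at most $\Delta$ in $y$. If $h$ is the denominator of $f$, then $h^{\ell\Delta}P(z,Jf(z))$ is a polynomial of degree at most $D$. Making it vanish for all $f$ imposes at most $n(D+1)$ linear conditions on at least $2n(D/2+1)$ unknowns. Hence some $P\ne0$ satisfies $P(z,Jf(z))\equiv0$ for every $f\in\mathcal F$.

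Expand

$$P(z,Jf(z)+v)=\sum_\alpha p_\alpha(z)v^\alpha .$$

Here $p_0\equiv0$, but not every $p_\alpha$ vanishes identically. Sort the multi-indices into $O(\Delta^2)$ groups according to the pair $(\sum_j\alpha_j,\ \sum_j j\alpha_j)$. For each group, the functions $\sqrt{\alpha!}\,h^{\ell\Delta}p_\alpha$ form a vector polynomial of degree at most $D$. Let $Z_f$ consist of the sets that Lemma 2.1 gives for the nonzero groups, together with the real parts of the zeros of $h$.

**Slow variation.** On polynomials in $x=(x_0,\ldots,x_{\ell-1})$ of degree at most $\Delta$, use the norm $\|\sum c_\alpha x^\alpha\|^2=\sum\alpha!\,|c_\alpha|^2$. Then

$$\Big\|\partial_j\sum c_\alpha x^\alpha\Big\|^2=\sum\alpha_j\,\alpha!\,|c_\alpha|^2. \tag{2}$$

Define the polynomial

$$F(\tau)=P\big(z,Jf(z)+v\big),\qquad z=t+\tau/\omega,\quad v_j=\sqrt\Delta\,\eta\,\omega^jx_j,$$

and define $G(\tau)$ from $g$ in the same way. Since $t\notin Z_f$, we have $F(0)\ne0$. Multiply $F$ and $G$ by a common constant so that $\|F(0)\|=1$.

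Put $\kappa=2D/(\omega R)$. The conclusion is trivial if $\kappa>1$, so assume $\kappa\le1$. The substitution for $v$ multiplies all coefficients in a group by the same number. Also, $|h(z)/h(t)|^{\ell\Delta}\ge3/4$ when $|z-t|\le R/(2D)$. Lemma 2.1 therefore gives $\|F(\tau)\|\le3$ for complex $|\tau|\le1/\kappa$. The same argument applies to $G$. By Cauchy's estimates,

$$\|F^{(k)}(0)\|=O(\kappa),\qquad \|G^{(k)}(0)\|=O(\kappa)\,\|G(0)\|\qquad(1\le k\le\ell). \tag{3}$$

**Comparison of $F$ and $G$.** The polynomial $G(\tau)$ is the translate of $F(\tau)$ by the vector $\xi(\tau)$ with entries

$$\xi_j(\tau)=\frac{u^{(j)}(t+\tau/\omega)}{\sqrt\Delta\,\eta\,\omega^j}.$$

By (2), the commuting operators

$$X_k=\xi^{(k)}(0)\cdot\nabla=\Delta^{-1/2}\sum_{j<\ell}a_{k+j}\,\partial_j\qquad(0\le k\le\ell)$$

have norm at most $\ell$. With $E(\tau)=\exp\big((\xi(\tau)-\xi(0))\cdot\nabla\big)$, we have

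$$E(\tau)F(\tau)=e^{-X_0}G(\tau). \tag{4}$$

In particular, $\|G(0)\|\le e^\ell$. Differentiating $E'=(\xi'\cdot\nabla)E$ gives

$$E^{(k)}(0)=X_k+\sum_{i=1}^{k-1}\binom{k-1}{i}X_{k-i}E^{(i)}(0)\qquad(1\le k\le\ell), \tag{5}$$

so these operators have norm $O(1)$.

Differentiate (4) $k$ times at $0$. By (3), $\|E^{(k)}(0)F(0)\|=O(\kappa)$ for $1\le k\le\ell$. Then (5) gives $\|X_kF(0)\|=O(\kappa)$, that is,

$$\Big\|\sum_{j<\ell}a_{k+j}\,\partial_jF(0)\Big\|=O(\kappa\sqrt\Delta)\qquad(1\le k\le\ell).$$

The adjugate of $(a_{k+j})$ has entries $O(1)$. Multiplying by it yields

$$|\det(a_{k+j})|\cdot\|\partial_iF(0)\|=O(\kappa\sqrt\Delta)\qquad\text{for each } i<\ell.$$

Finally, $F(0)$ has no constant term, so (2) gives $\sum_i\|\partial_iF(0)\|^2\ge1$. The lemma follows. $\square$

A small Hankel determinant does not by itself prevent oscillation, as the function $\cos\omega t$ shows. To use the bound on the degree, we show that a finitely supported sequence always has a Hankel determinant that is not too small.

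**Lemma 2.3.** *Let $M\ge1$ be an integer, and let $(a_j)_{j\in\mathbb Z}$ be a real sequence that vanishes outside $[0,M]$ and has $\max|a_j|=1$. Put $H_k(r)=\det(a_{r+i+j})_{0\le i,j<k}$. Then $\max_r|H_\ell(r)|\ge(3M)^{-\ell^2}$.*

*Proof.* Set $H_0=1$ and $\mu_k=\max_r|H_k(r)|$, so that $\mu_0=\mu_1=1$. The Desnanot–Jacobi identity states that

$$H_{k+1}(r-1)H_{k-1}(r+1)=H_k(r-1)H_k(r+1)-H_k(r)^2 .$$

For $k\ge1$, the determinant $H_k(r)$ has a zero row unless $0\le r+k-1\le M$. Choose $r$ to maximize $|H_k(r)|\exp\big((r+k-1)^2/M^2\big)$. Then

$$|H_k(r)|\ge\mu_k/e,\qquad |H_k(r-1)H_k(r+1)|\le e^{-2/M^2}H_k(r)^2 .$$

Consequently,

$$\mu_{k+1}\mu_{k-1}\ge e^{-2}\big(1-e^{-2/M^2}\big)\mu_k^2\ge(3M)^{-2}\mu_k^2 .$$

By induction, $\mu_{k+1}\ge(3M)^{-2k}\mu_k>0$, and so $\mu_\ell\ge(3M)^{-\ell(\ell-1)}$. $\square$

Together, the last two lemmas give the differential inequality.

**Lemma 2.4.** *Let $\mathcal F$ be a set of at most $n$ rational functions of degree at most $s$. There are a number $Q$ with $1\le Q\le(2s)^{O(1)}\Delta^{3/2}$ and sets $Z_f$ of at most $(2s)^{O(1)}\Delta^3$ real numbers such that the following holds. If $f\ne g$ belong to $\mathcal F$, and an interval $I$ has distance at least $R>0$ from $Z_f\cup Z_g$ and length at most $R/Q$, then $f-g$ has fewer than $\ell$ zeros in $I$.*

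*Proof.* Put

$$M=2s+\ell,\qquad S=(M+1)s,\qquad\theta=(3M)^{-\ell^2},\qquad W=c\,S\Delta^{3/2}/\theta,$$

where $c$ is a sufficiently large constant. For each $k=0,\ldots,M$, apply Lemma 2.2 to the $k$th derivatives of the members of $\mathcal F$. These have degree at most $S$. Let $Z_f$ be the union of the sets assigned to $f,f',\ldots,f^{(M)}$.

Let $u=g-f$, $t\in I$, and $\omega=W/R$. Define $a_j=u^{(j)}(t)/(\eta\omega^j)$ for $0\le j\le M$ and $a_j=0$ otherwise, with $\eta>0$ chosen so that $\max|a_j|=1$. This is possible because $u$ is nonzero and has degree at most $2s$.

We first show that the last entries are small. Let $h$ be the product of the denominators of $f$ and $g$. Its zeros are at distance at least $R$ from $t$, so $|h^{(i)}(t)/h(t)|\le(2s/R)^i$. For $2s<j\le M$ we have $(uh)^{(j)}=0$, and Leibniz's rule gives

$$|a_j|\le\sum_{i=1}^{j}\binom ji\left(\frac{2s}{W}\right)^i\le\frac{4sM}{W}. \tag{6}$$

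By Lemma 2.3, some $r$ has $|H_\ell(r)|\ge\theta$. We rule out two ranges for $r$.

- If $r+2\ell-2>M$, all indices in the last row exceed $2s$. Then (6) gives $H_\ell(r)=O(sM/W)$.
- If $r\ge1$ and $r+2\ell-2\le M$, apply Lemma 2.2 to the derivatives of order $r-1$, with $\eta\omega^{r-1}$ in place of $\eta$. This gives $H_\ell(r)=O(S\Delta^{3/2}/W)$.

Both estimates are $O(\theta/c)$, which is impossible for large $c$. Thus $r\le0$, and all indices in the first row are less than $\ell$. It follows that $\max_{0\le j<\ell}|a_j|\ge\theta/\ell!$. Since $|a_\ell|\le1$,

$$|u^{(\ell)}(t)|\le\frac{\ell!}{\theta}\max_{0\le j<\ell}\omega^{\ell-j}|u^{(j)}(t)|\qquad(t\in I). \tag{7}$$

We finish with the classical argument of de la Vallée Poussin. Take $Q=2\,\ell!\,W/\theta$, so that $\omega|I|\le\theta/(2\,\ell!)$. If $u$ has $\ell$ zeros in $I$, then by Rolle's theorem each $u^{(j)}$ with $j<\ell$ vanishes somewhere in $I$. Hence

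$$\sup_I|u^{(j)}|\le|I|^{\ell-j}\sup_I|u^{(\ell)}|.$$

Now (7) gives $\sup_I|u^{(\ell)}|\le\frac12\sup_I|u^{(\ell)}|$. This forces $u^{(\ell)}$, and then $u$, to vanish on $I$, a contradiction. $\square$

Lemma 2.4 controls intervals that shrink geometrically toward a point of $Z_f$, and infinitely many of them are needed to reach that point. The next lemma shows that each function needs only a few.

**Lemma 2.5.** *Let $Q\ge1$, and let $\mathcal F$ be a set of at most $n$ rational functions of degree at most $s$ with no poles in $(0,\beta)$. Suppose that any two of them agree at fewer than $\ell$ points of $[t,(1+1/Q)t]\cap(0,\beta)$, for every $t>0$. Then the graph of each over $(0,\beta)$ can be cut into $O(s^4Q\log^3(2snQ))$ arcs so that any two arcs of different functions meet fewer than $\ell$ times.*

*Proof.* The circles centered at $0$ through the nonzero poles of $f$ divide $\mathbb C\setminus\{0\}$ into at most $s+1$ annuli. Call the Laurent series of $f$ on each annulus a *branch*. Its coefficients are real.

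For each integer $j\in[-2s,2s]$, arrange the $j$th coefficients of all branches of all the functions in a balanced binary search tree. The *pivots* of a coefficient are the coefficient itself and its ancestors. Each coefficient has $O(\log(2sn))$ pivots, and any two coefficients have a common pivot lying weakly between them. The *monomials of $f$* are the nonzero functions $(x-c)t^j$, where $x$ is the $j$th coefficient of a branch of $f$ and $c$ is a pivot of $x$. There are $O(s^2\log(2sn))$ of them.

Put $\Lambda=160sQ$. Call $t>0$ *exceptional for $f$* if either of the following lies in $[1/\Lambda,\Lambda]$:

- $t/|\zeta|$, for a nonzero pole $\zeta$ of $f$;
- the absolute ratio at $t$ of two monomials of $f$ with different exponents.

The exceptional set is a union of $O(s^4\log^2(2sn))$ intervals, each with endpoint ratio at most $\Lambda^2$. Divide each into $O(Q\log\Lambda)$ intervals with endpoint ratio at most $1+1/Q$, and cut the graph of $f$ at all the endpoints. This gives the stated number of arcs.

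Consider arcs of $f\ne g$ with common interval $I$. If either lies over its exceptional set, the hypothesis applies directly. Otherwise, $f$ and $g$ each have a single branch on $I$, with coefficients $f_j$ and $g_j$. Let $u=f-g$, and for $t\in I$ use the submultiplicative norm $\|\sum c_jz^j\|_t=\sum|c_j|t^j$.

Let $h$ be the product of the two denominators. Each zero of $h$ has modulus below $t/\Lambda$ or above $\Lambda t$. Thus $h=\sigma z^k(1+\psi)$, with $\sigma\neq0$, $0\le k\le2s$, and

$$\|\psi\|_t\le(1+1/\Lambda)^{2s}-1\le4s/\Lambda .$$

The series $u+u\psi=uh/(\sigma z^k)$ has exponents only in $[-2s,2s]$. Hence the terms of $u$ outside this range have total norm at most $(4s/\Lambda)\|u\|_t$.

For $|j|\le2s$, choose a common pivot $c_j$ between $f_j$ and $g_j$, and write

$$f_j-g_j=(f_j-c_j)+(c_j-g_j).$$

There is no cancellation between the two summands. Let $m_1(t)$ be the term $(f_j-c_j)t^j$ of largest absolute value, and let $m_2(t)$ be the term $(c_j-g_j)t^j$ of largest absolute value. Either may be zero. No point of $I$ is exceptional, so these are the same two monomials throughout $I$, and each dominates the other terms of its kind by a factor $\Lambda$. With $\delta=8s/\Lambda=1/(20Q)$, we obtain

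$$|u-m_1-m_2|\le\delta\|u\|_t,\qquad |m_1|+|m_2|\ge(1-\delta)\|u\|_t>0 .$$

At a zero of $u$, therefore, $|m_1+m_2|\le2\delta(|m_1|+|m_2|)$. The two monomials then have opposite signs, so their exponents differ, and $\big|\log|m_1/m_2|\big|\le5\delta$. Any two zeros $t<t'$ in $I$ thus satisfy $\log(t'/t)\le10\delta$, which gives $t'\le(1+1/Q)t$. By hypothesis, there are fewer than $\ell$ zeros. $\square$

We can now prove the envelope theorem. The only outside result it needs is that $\lambda_k(n)=O(n\log 2n)$ for fixed $k$, which follows from Szemerédi's bound [15].

**Theorem 2.6.** *For every $\varepsilon>0$ there is a constant $\gamma$, depending only on $\varepsilon$, such that every family of $n$ arcs of degree at most $s$ has at most $(2s)^\gamma n^{1+\varepsilon}$ critical times.*

*Proof.* Choose $\ell\ge\max\{2,5/\varepsilon\}$. It suffices to count ties, of which there are finitely many. We may restrict all arcs to a bounded interval containing the ties. By merging overlapping arcs of the same function, we may also assume that such arcs are disjoint.

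Apply Lemma 2.4 and cut each arc of $f$ at $Z_f$. This leaves $n_1\le(2s)^{O(1)}n\Delta^3$ arcs. Let $x_0<x_1<\cdots$ be their endpoints. Call $(x_{i2^k},x_{(i+1)2^k})$ a *canonical interval of height $k$*. There are $L=O(\log 2n_1)$ heights, and distinct canonical intervals of one height are disjoint. Using the dyadic decomposition of an interval of indices, cut each arc into at most $2L$ arcs over canonical intervals.

Consider the arcs over one canonical interval. It contains no point of $Z_f$ for any of their functions $f$. Bisect it, and on each half measure time from the outer endpoint. By Lemma 2.4, with $R$ the distance from that endpoint, each half satisfies the hypothesis of Lemma 2.5. Make the cuts given by that lemma, and let the resulting arcs keep their height. The total number of arcs is now

$$n_2\le(2s)^{O(1)}\,n\,\Delta^{9/2}(\log2n)^{O(1)}.$$

Two arcs of the same height meet fewer than $\ell$ times.

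Now consider the arcs of one height as a family on their own, and list its ties in order. At each tie, choose a minimizing arc whose function differs from the one chosen at the preceding tie. Suppose two arcs alternate in a subsequence of length $k$. Both are defined at the $k-2$ middle times, and their difference is alternately nonpositive and nonnegative there. They therefore meet at least $\lfloor(k-2)/2\rfloor$ times, so $k\le2\ell+1$. This family has at most $\lambda_{2\ell}(n_2)$ ties, and hence $O(n_2\log2n_2)$ critical times.

Mark the critical times of all $L$ families. Between consecutive marks, the minimum within each family is a single rational function, or is undefined. A tie of the original family in such an interval is a zero of a nonzero difference of two of these functions, so there are at most $2sL^2$ of them. The total number of ties is therefore

$$O(sL^3n_2\log2n_2)\le(2s)^{O(1)}n^{1+9/(2\ell)}(\log2n)^{O(1)}\le(2s)^{O(1)}n^{1+\varepsilon}.\qquad\square$$

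We return to linear programming. We say that an object *changes at most $N$ times* if it is constant on each interval that remains after at most $N$ times are removed.

**Assumption 1.** *Time ranges over an open interval, possibly unbounded. The entries of $A(t)$, $b(t)$, and $C(t)$ are rational functions of degree at most $s$ with no poles in that interval.*

Our first application places no restriction on the dimensions, and its bound does not involve the number of variables.

**Theorem 2.7.** *Let $q=1$. Suppose that Assumption 1 holds and that the optimal set is nonempty and bounded at all times. Let $K$ be the number of sets that occur as the support of an optimal vertex at some time. For every $\varepsilon>0$, the optimal partition changes at most $(2ms)^\gamma K^{1+\varepsilon}$ times, where $\gamma$ depends only on $\varepsilon$.*

*Proof.* Let $S$ be one of the $K$ supports. Choose a minor of $A_S$ of order $|S|$ that is not identically zero, and solve the corresponding equations of $A_Sx=b$ by Cramer's rule. The solution $x^S$, the residual $A_Sx^S-b$, and the cost $C_Sx^S$ have degrees bounded by a fixed polynomial in $m$ and $s$.

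Mark the zeros of the minor, and of those entries of $x^S$ and of the residual that are not identically zero. On each remaining interval, $S$ is either always or never the support of a vertex. In the first case, form the arc $C_Sx^S$ over that interval.

There are $(2ms)^{O(1)}K$ marks and arcs in all. At an unmarked time, the minimizing arcs correspond exactly to the optimal vertices. Since the optimal set is bounded, $B$ is the union of their supports. Apply Theorem 2.6. $\square$

For several objectives, we use the cone of dual solutions and weights,

$$\mathcal D(t)=\{(y,w)\in\mathbb R^{m+q}: C(t)^Tw-A(t)^Ty\ge0,\ w\ge0\}.$$

Let $\mathcal T$ be the family of all sets of $m+q-1$ of its $n+q$ constraints that are simultaneously tight at a nonzero point of $\mathcal D(t)$ for some $t$.

**Theorem 2.8.** *Suppose that Assumption 1 holds and that $A(t)$ has rank $m\geq1$ at all times. For every $\varepsilon>0$, the family $\mathcal L(t)$, and hence the multiple objective optimal partition, changes at most*

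$$(2s)^\gamma\min\{|\mathcal T|^{1+\varepsilon},\ n^{m+q-1+\varepsilon}\}$$

*times, where $\gamma$ depends only on $m$, $q$, and $\varepsilon$.*

*Proof.* Put $d=m+q-1$, and let implied constants depend on $m$ and $q$. Since $|\mathcal T|=O(n^d)$, it suffices to prove the first bound for every $\varepsilon$. By strict complementarity [9], as in [5, Lemma 2.1], a set $B\subseteq\{1,\ldots,n\}$ belongs to $\mathcal L(t)$ exactly when

1. $B$ is the full set of tight constraints at some point of $\mathcal D(t)$, which forces $w>0$; and
2. $A_B(t)x=b(t)$ has a strictly positive solution.

The rank assumption makes $\mathcal D(t)$ pointed. The tight sets of its nonzero points are therefore the intersections of tight sets of its extreme rays. We first control these rays.

Let $G$ be a set of $d-1$ constraints contained in a member of $\mathcal T$, and put $N(G)=\{i:G\cup\{i\}\in\mathcal T\}$. Then $\sum_G|N(G)|=d|\mathcal T|$. Ignore $G$ if its rows are always dependent. Otherwise, mark the zeros of one of its maximal minors that is not identically zero. Away from these marks, Cramer's rule gives a basis $e_1(t),e_2(t)$, of degree $O(s)$, for the plane on which $G$ is tight.

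Every ray in this plane meets one of the four lines $\pm e_1+\xi e_2$ and $\pm e_2+\xi e_1$. On each line, constraint $i\in N(G)$ reads $p_i(t)+r_i(t)\xi\ge0$. Mark the zeros of those $p_i$ and $r_i$ that are not identically zero. The upper bounds on $\xi$ form $O(s|N(G)|)$ arcs of degree $O(s)$, and so do the negated lower bounds. Mark the critical times of both families. Between these marks, also mark the isolated zeros of the difference between the least upper bound and the greatest lower bound. By Theorem 2.6, all choices of $G$ together produce at most $(2s)^{\gamma}|\mathcal T|^{1+\varepsilon}$ marks, for a suitable $\gamma$.

Let $I$ be an interval without marks, and take an extreme ray of $\mathcal D(t_0)$ with $t_0\in I$. Choose $d-1$ independent tight constraints $G$. All other tight constraints lie in $N(G)$, and one of them is independent of $G$. Hence the ray meets one of the four lines at an endpoint of the interval defined by $N(G)$. This endpoint $z(t)$ persists continuously throughout $I$, with the same tight constraints in $G\cup N(G)$.

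The remaining constraints are strict at $t_0$. Suppose one of them, say $i$, became tight in $I$, and take the first such occurrence moving away from $t_0$. The point $z(t)$ would still be feasible then, so $i\in N(G)$, a contradiction. Thus $z(t)$ spans an extreme ray with the same tight set throughout $I$. The family of sets satisfying condition 1 is therefore constant on $I$.

The signs of the minors of a matrix determine the sign vectors of its null space [3]. So condition 2 depends only on the signs of the minors of $[A_B\,|\,b]$. If $B$ satisfies condition 1, each such minor uses at most $m\le d$ columns of $A_B$, and these lie in a member of $\mathcal T$. Only $O(|\mathcal T|)$ minors are involved over all time, and each is identically zero or has $O(s)$ zeros. Marking these zeros completes the proof. $\square$

Neither theorem assumes primal or dual nondegeneracy.

## 3 Economic Interpretations

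The economy studied in [5] has several kinds of labor and leaves their relative wages $w>0$ undetermined. Suppose it has $m$ commodities, $n$ processes, and $q$ kinds of labor. Let $U(t)$, $V(t)$, and $L(t)$ be its output, input, and labor matrices, with one row per process. Let $r(t)$ be the rate of profit and $d(t)$ the numeraire. The choice of processes is represented by

$$\min_x\{w^TL(t)^Tx:[U(t)-(1+r(t))V(t)]^Tx\ge d(t),\ x\ge0\}. \tag{8}$$

Adding surplus variables gives a constraint matrix of rank $m$, so Theorem 2.8 applies.

**Theorem 3.1.** *Suppose that the data of (8) are rational of degree at most $s$, with no poles in the time interval. For every $\varepsilon>0$, the collection of processes used in an optimal solution for some positive wages changes at most $(2s)^\gamma n^{m+q-1+\varepsilon}$ times, where $\gamma$ depends only on $m$, $q$, and $\varepsilon$.*

The dependence on the degree matters even when technology is constant and only the rate of profit varies. A *technique* consists of a nonnegative $m\times m$ input matrix $V_k$ and an $m\times q$ labor matrix $L_k$. It is viable at $r>0$ if $(1+r)V_k$ has spectral radius less than one. At fixed wages $w$, it prices the numeraire at

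$$\pi_k(r)=d^T\big(I-(1+r)V_k\big)^{-1}L_kw,$$

a rational function of degree at most $m$. When these prices are positive, the wage-profit frontier is the reciprocal of their lower envelope. We call the ties of this envelope *switch points*.

A technique can leave the frontier and later return, which is known as reswitching. Bharadwaj [2] bounded the number of switches between two techniques. For an arbitrary list of $N$ techniques, pairwise counting gives $O(mN^2)$ switch points, and Theorem 2.6 gives the following.

**Theorem 3.2.** *For every $\varepsilon>0$, any list of $N$ techniques on $m$ commodities has at most $(2m)^\gamma N^{1+\varepsilon}$ switch points, where $\gamma$ depends only on $\varepsilon$. The bound is uniform in the wages and the numeraire.*

If $N$ is superpolynomial in $m$, a listed technique therefore appears on the frontier only $N^{o(1)}$ times on average. The list need not be closed under exchanging one process at a time, so the theorem allows arbitrary compatibility restrictions among industries.

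## 4 Sharpness Results

Let $E(n,s)$ be the greatest number of critical times of $n$ arcs of degree at most $s$. Theorem 2.6 covers the whole range of degrees in which this number is nearly linear.

**Theorem 4.1.** *Let $s=s(n)$. Then $E(n,s)=n^{1+o(1)}$ if, and only if, $s=n^{o(1)}$.*

*Proof.* Sufficiency follows from Theorem 2.6. For necessity, take $-1<\xi_1<\cdots<\xi_n<1$ and the polynomials $\xi_i^2-2\xi_iT_s(t)$, where $T_s$ is the Chebyshev polynomial of degree $s$. A tie occurs whenever $T_s(t)=(\xi_i+\xi_{i+1})/2$. Each of these equations has $s$ solutions, so $E(n,s)\ge s(n-1)$. $\square$

Eventual stability follows from the finiteness of the zero sets of the determinants. Our bounds, in contrast, do not follow from the sizes of those sets.

**Theorem 4.2.** *For every $\varepsilon>0$ there is a $\delta>0$ such that, with $s=\lceil n^\delta\rceil$, the optimal partition of $\min\{c(t)^Tx:\sum_ix_i=1,\ x\ge0\}$*

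1. *changes $O(n^{1+\varepsilon})$ times if the costs satisfy Assumption 1, but*
2. *can change $\Omega(n^2)$ times for positive continuous costs whose pairwise differences have at most $s$ zeros.*

*Proof.* For the first part, use Theorem 2.6 with $\varepsilon/2$ and take $\delta=\varepsilon/(2\gamma)$. For the second, every Davenport–Schinzel sequence of order $s$ is the envelope sequence of continuous functions that pairwise meet at most $s$ times [13, Chapter 1]. Exponentiating makes these functions positive. Now apply (1). $\square$

**Theorem 4.3.** *If $m+q\le3$, the multiple objective optimal partition can change $\Omega(n^{m+q-1})$ times under the hypotheses of Theorem 2.8, with polynomial data of degree at most two.*

*Proof.* For $m=q=1$, use the example in Theorem 4.1 with $s=1$. For the other cases, let $0<t<N$. Take the fixed points $P_i=(-i,i^2)$ for $0\le i\le N$, and the moving points

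$$(-\tau_j,\ \tau_j^2+\tfrac14),\qquad \tau_j=t-\frac{j}{2N},\qquad 0\le j<N.$$

Moving point $j$ lies at height $(\tau_j-i-\frac12)^2$ above the line through $P_i$ and $P_{i+1}$. It thus touches the convex chain $P_0\cdots P_N$ exactly at the times $t=i+\frac12+\frac j{2N}$, for $0\le i<N$. These are $N^2$ distinct times.

Let the variables be the coefficients of a convex combination of the $2N+1$ points. For $(m,q)=(1,2)$, minimize both coordinates. For $(m,q)=(2,1)$, require the first coordinate to equal $-t$ and minimize the second. In both programs, moving point $j$ can be used at each of its touching times, and at no other nearby time. $\square$

## 5 Conclusion

Lower envelopes of rational functions have a number of breakpoints that is nearly linear in the number of functions and polynomial in their degree. This bounds how often the optimal partition of a rational dynamic program changes before it stabilizes, in a range of degrees where counting zeros of determinants cannot do so.

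Three questions remain open here. Our proof gives an exponent of order $\varepsilon^{-2}$ on $s$, while our lower bound is linear in $s$, so it is natural to ask whether $E(n,s)\le(ns)^{1+o(1)}$. We do not claim that the exponent $m+q-1$ is sharp when $m+q\ge4$. Finally, the exponential data allowed in [5] are not covered, because the construction of the auxiliary polynomial and the finiteness argument in Lemma 2.4 both use rationality.
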